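# Optimal Learning Rate Schedules and Shuffling Schemes for Continuous-Time SGD without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perko (2025a) models stochastic gradient descent without replacement by a Young differential equation driven by an epoched Brownian motion. Two ingredients of this equation can be chosen freely: the learning rate schedule, and the shuffling scheme that determines the driver. We ask which pair is best for quadratic objectives with condition number at most $K$. We show that reducing the root mean square error of the last iterate by a factor $\varepsilon$ takes $(1+o(1))\,\pi^{-2}\log K\,\log(1/\varepsilon)$ epochs, as $K\to\infty$ and $\varepsilon\to0$. The lower bound holds for all schedules and all shuffling schemes. It is attained by single shuffle, which therefore converges linearly without averaging or variance reduction. Flip-flop single shuffle needs twice as many epochs. For random reshuffling and its flip-flop version, the best errors after $n$ epochs are of order $n^{-3/2}$ and $n^{-5/2}$.

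## 1. Introduction

Let $R_0,\dots,R_{N-1}:\mathbb R^d\to\mathbb R$ be the losses of $N$ data points. Given permutations $\pi^0,\pi^1,\dots$ of the data and learning rates $\eta_l\ge0$, SGD without replacement (SGDo) computes

$$\chi_{l+1}=\chi_l-\eta_l\nabla R_{\pi^{\lfloor l/N\rfloor}(l\bmod N)}(\chi_l),\qquad l\in\mathbb N_0. \tag{1}$$

For large $N$, Perko (2025a) proposes to describe (1) by

$$dY_t=-u_t\nabla\mathcal R(Y_t)\,dt+u_t\sigma\,d\hat W_t. \tag{2}$$

Here $\mathcal R$ is the population risk, $u$ is a learning rate schedule, and $\hat W$ is an *epoched Brownian motion* (EBM), whose increments in each epoch are a rearrangement of those in the first. We measure time in epochs. Any other period $T$ reduces to this case on replacing $u_t$ by $Tu_{tT}$ and $\sigma$ by $\sigma/\sqrt T$.

For strongly convex $\mathcal R$ and $u_t=(1+ct)^{-\beta}$ with $\beta\in(0,1)$, Perko proves that $Y_t$ tends almost surely to

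$$Y_\infty:=(\nabla\mathcal R)^{-1}(\sigma\hat W_1),$$

the counterpart of the empirical risk minimizer. His bound is $t^{-\beta}$, up to a factor $\sqrt{\log t}$, for every shuffling scheme.

An EBM reuses its increments, so noise picked up in one epoch can be removed in another. This suggests the following question.

> *How close to $Y_\infty$ can (2) get in $n$ epochs if the schedule is designed for the driver, and which driver is then the best?*

### 1.1 Summary of Contributions

- For quadratic objectives we determine the optimal number of epochs over all schedules and shuffling schemes, including the leading constant. Single shuffle attains it (Theorem 2).
- We find the optimal rates for the other three EBMs singled out by Perko (Theorem 3). Single shuffle has the slowest known rate of the four at constant learning rates, and becomes the fastest.
- We deduce almost sure linear convergence along a sequence of times, and an error bound for the discrete algorithm (Corollaries 4 and 5).
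- We show that the restriction to quadratics is needed. For one smooth, strongly convex objective, no schedule and no EBM beats the rate $n^{-2}$ (Proposition 6).

### 1.2 Related Work

Li et al. (2017) use diffusion approximations to design learning rates for SGD with replacement. In that setting, Ge et al. (2019) show that geometric decay is nearly optimal for least squares. EBMs are obtained as scaling limits of shuffled random walks in Perko (2025b, Chapter 7).

The known rates for (1) with data-independent orders and non-vanishing gradient noise are polynomial in the number of epochs. See Gürbüzbalaban et al. (2021) and, for recent results, Liu (2026) and Li (2026). Safran and Shamir (2020) and Cha et al. (2023) prove lower bounds for constant learning rates.

Rajput et al. (2022) introduce the flip-flop schemes and leave variable learning rates open. They also obtain linear convergence in dimension one, with permutations that depend on the data. Reversal is studied further by Shaw and Whalley (2025) and Nguyen et al. (2026). De Sa et al. (2026) find an advantage for single shuffle in a different setting, the Kaczmarz iteration on isotropic Gaussian data.

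Our proofs draw on numerical analysis. The exponent $\pi^2n/\log K$ is classical in the approximation of $1/x$ on $[1,K]$ by sums of $n$ exponentials (Braess and Hackbusch, 2005). It comes from Zolotarev's problem, which also governs the singular values of Cauchy matrices (Beckermann and Townsend, 2017). Trapezoidal rules after a change of variables are standard (Takahasi and Mori, 1974; Beylkin and Monzón, 2010), as is correcting them near an endpoint (Alpert, 1999). Lemma 11 is modelled on Aleksandrov–Clark measures (Poltoratski and Sarason, 2006).

In classical quadrature, nodes and weights can be chosen freely. Here one schedule must produce an accurate rule for every position of a data point, the nodes must sweep out adjacent intervals, and each weight must equal the speed of its node. Our main work is to reach the classical exponent under these constraints.

## 2. Shuffling schemes and schedules

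A *shuffling scheme* is the law $\mu$ of a sequence $(V_j)_{j\in\mathbb N_0}$ of random variables, each uniform on $[0,1]$. Think of $V_j$ as the relative position of a typical data point in epoch $j$. Following Perko (2025a, Section 2), the associated EBM is

$$\hat W_t=X_t+t\hat W_1,\qquad X_{j+s}=B^j_s\quad(j\in\mathbb N_0,\ s\in[0,1]).$$

The vector $\hat W_1$ is standard Gaussian and independent of $X$. The $d$ coordinates of $X$ are independent, continuous, centred Gaussian processes, each with

$$\mathbb E[B^i_sB^j_t]=\mu(V_i\le s,\,V_j\le t)-st. \tag{3}$$

Perko's four examples are:

- **Single shuffle (SS):** $V_j=V_0$ for all $j$.
- **Random reshuffling (RR):** the $V_j$ are independent.
- **Flip-flop single shuffle (FSS):** $V_{2j}=V_0$ and $V_{2j+1}=1-V_0$.
- **Flip-flop random reshuffling (FRR):** the $V_{2j}$ are independent and $V_{2j+1}=1-V_{2j}$.

A *schedule* is a deterministic function $u:[0,n]\to[0,\infty)$ that is Hölder continuous with exponent greater than $1/2$ on each open epoch $(j,j+1)$. We solve (2) epoch by epoch in the Young sense. Existence, uniqueness and the variation of constants formula are proved in Perko (2025a, Section 5.1).

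We consider quadratic objectives

$$\mathcal R(y)=\tfrac12\langle y-y^*,\kappa(y-y^*)\rangle,\qquad \kappa\text{ symmetric with spectrum in }[1,K]. \tag{4}$$

Then $Y_\infty=y^*+\kappa^{-1}\sigma\hat W_1$. A spectrum in $[\lambda_{\min},K\lambda_{\min}]$ is handled by dividing the schedule by $\lambda_{\min}$.

**Definition 1.** The *contraction factor* $\mathcal E_n(u,\mu,K)$ is the smallest $\mathcal E\ge 0$ such that

$$\mathbb E|Y_n-Y_\infty|^2\le\mathcal E^2\,\mathbb E|Y_0-Y_\infty|^2$$

for all dimensions $d$, all objectives (4), all $\sigma\in\mathbb R^{d\times d}$ and all $Y_0\in\mathbb R^d$. We set

$$\mathcal E^\mu_n(K)=\inf_u\mathcal E_n(u,\mu,K),\qquad n^\mu(\varepsilon,K)=\inf\{n:\mathcal E^\mu_n(K)\le\varepsilon\}.$$

Thus the schedule may depend on $n$, $K$ and $\mu$, but not on the objective or the noise. Throughout, $c$ and $C$ denote positive absolute constants, and $C_K$ depends only on $K$.

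## 3. Main results

**Theorem 2.** *Let $K>1$ and $n\in\mathbb N$.*

*(a) For every shuffling scheme $\mu$,*

$$\mathcal E^\mu_n(K)\ge\frac{e^{-A_0-1}}{\sqrt{1+A_0}},\qquad A_0=\frac{\pi^2n}{\log K}.$$

*(b) For single shuffle,*

$$\mathcal E^{\rm SS}_n(K)\le6Ae^{-A},\qquad\text{provided }A=\frac{\pi^2n}{\log K+125}\ge20.$$

*Consequently, as $K\to\infty$ and $\varepsilon\to0$ at any relative speed,*

$$\inf_\mu n^\mu(\varepsilon,K)\sim n^{\rm SS}(\varepsilon,K)\sim\frac1{\pi^2}\log K\,\log\frac1\varepsilon.$$

The schedule in (b) has two phases. In the first it is proportional to $\sinh(\gamma(n_1-t))$, so it decays geometrically and then reaches zero linearly at a time $n_1$. The second phase is a small, slightly distorted arch of a sine. It lasts $O(\log(1/\varepsilon))$ epochs and removes the noise left by the first.

**Theorem 3.** *Let $n\in\mathbb N$.*

*(a) For $K>1$,*

$$\mathcal E^{\rm FSS}_n(K)\ge\frac12\exp\Big(-\frac{\pi^2(n+1)}{2\log K}\Big).$$

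*If $A=\pi^2n/(2\log K+250)\ge20$, then $\mathcal E^{\rm FSS}_n(K)\le6Ae^{-A}$. Hence $n^{\rm FSS}(\varepsilon,K)\sim2\,n^{\rm SS}(\varepsilon,K)$ in the limit of Theorem 2.*

*(b) For $K\ge3$,*

$$c\,n^{-3/2}\le\mathcal E^{\rm RR}_n(K)\le C_K\,n^{-3/2},\qquad c\,n^{-5/2}\le\mathcal E^{\rm FRR}_n(K)\le C_K\,n^{-5/2}.$$

Restarting removes the dependence on the horizon.

**Corollary 4.** *For each $K>1$ there are a schedule on $[0,\infty)$ and integers $t_i\sim2^{i+1}$ such that, for single shuffle and every objective (4),*

$$\limsup_{i\to\infty}\frac1{t_i}\log|Y_{t_i}-Y_\infty|\le-\frac{\pi^2}{2(\log K+125)}\qquad a.s.$$

The cancellation also occurs in the discrete algorithm. We state this in dimension one. For quadratic losses with a common Hessian it applies in each eigendirection.

**Corollary 5.** *Let $u$ be the schedule constructed for Theorem 2(b), and put $\varepsilon=6Ae^{-A}$. Let $N\ge100K$, $\lambda\in[1,K]$ and $R_i(y)=\frac\lambda2(y-z_i)^2$, where $z_0,\dots,z_{N-1}$ are arbitrary real numbers with mean $\bar z$. Then (1), with $\pi^j=\mathrm{id}$ and $\eta_l=\int_{l/N}^{(l+1)/N}u_t\,dt$, satisfies*

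$$|\chi_{nN}-\bar z|\le\varepsilon|\chi_0-\bar z|+\Big(\varepsilon+\frac{150K}N\Big)\max_i|z_i-\bar z|.$$

Linear convergence does not extend to all objectives covered by Perko's theorem.

**Proposition 6.** *Let $d=1$, $\sigma=1$, $Y_0=0$ and $\mathcal R'(y)=y+\log\frac{1+e^y}2$, so that $1\le\mathcal R''\le2$. Then $\mathbb E|Y_n-Y_\infty|\ge c\,n^{-2}$ for every $n\in\mathbb N$, every schedule and every EBM.*

**Comparison with existing results.** The table shows how the root mean square error depends on the number of epochs. Its middle column gives the rates for $N\gg n$ in Rajput et al. (2022), up to logarithms.

| Scheme | Known rate, constant learning rate | Optimal rate for (2), any schedule |
|---|---|---|
| SS | $n^{-1}$ | $\exp(-(1+o(1))\,\pi^2n/\log K)$ |
| FSS | $n^{-2}$ | $\exp(-(\frac12+o(1))\,\pi^2n/\log K)$ |
| RR | $n^{-3/2}$ | $n^{-3/2}$ |
| FRR | $n^{-5/2}$ | $n^{-5/2}$ |

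Here $o(1)$ refers to $K\to\infty$ and $n/\log K\to\infty$. Scheduling cannot improve the exponent of either reshuffling scheme, while both periodic schemes pass from polynomial to linear convergence. For $u_t=(1+ct)^{-\beta}$, the single shuffle bounds of Perko (2025a) and Gürbüzbalaban et al. (2021) are of order $n^{-\beta}$.

The results in the middle column also cover losses with different Hessians, which the additive noise model (2) does not describe. Our lower bounds concern the last iterate and do not apply to averaged iterates. We have not optimized the constant $125$, and we do not determine the exact exponent for fixed $K$.

## 4. Properties of the contraction factor

Fix $n$, $K$, $u$ and $\mu$, and write $\mathcal E=\mathcal E_n(u,\mu,K)$. Define

$$\tau_t=\int_t^nu_s\,ds,\qquad g_\lambda(t)=\lambda u_te^{-\lambda\tau_t},\qquad Q(\lambda)=\sum_{j=0}^{n-1}g_\lambda(j+V_j).$$

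Informally, $Q(\lambda)/N$ is the weight that the last iterate gives to a data point in a direction of curvature $\lambda$. The empirical risk minimizer gives every point the weight $1/N$.

**Lemma 7.** *We have*

$$\mathcal E^2=\sup_{\lambda\in[1,K]}\mathbb E_\mu\big[(1-Q(\lambda))^2\big]=\sup_{\lambda\in[1,K]}\big(e^{-2\lambda\tau_0}+\operatorname{Var}_\mu Q(\lambda)\big).$$

*Proof.* The two expressions agree because $\mathbb E_\mu Q(\lambda)=\int_0^ng_\lambda=1-e^{-\lambda\tau_0}$.

For one-dimensional $X$ and a step function $f$, equation (3) and bilinearity give

$$\operatorname{Var}\int_0^nf\,dX=\operatorname{Var}_\mu\sum_{j<n}f(j+V_j).$$

Now approximate $g_\lambda$ uniformly by the step functions that define its Riemann sums. The sums converge in $L^2$ by this identity, and almost surely to the Young integral. Hence $\int_0^ng_\lambda\,dX$ is centred Gaussian with variance $\operatorname{Var}_\mu Q(\lambda)$.

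Let $e$ be a unit eigenvector of $\kappa$ with eigenvalue $\lambda$. Put $z_t=\lambda\langle e,Y_t-Y_\infty\rangle$, $a=\lambda\langle e,Y_0-y^*\rangle$ and $s=|\sigma^\top e|$. Then $\mathbb Ez_0^2=a^2+s^2$. Variation of constants gives

$$z_n=e^{-\lambda\tau_0}z_0+\int_0^ng_\lambda\,d\langle e,\sigma X\rangle, \tag{5}$$

and the two terms are independent. Therefore

$$\mathbb Ez_n^2=(a^2+s^2)e^{-2\lambda\tau_0}+s^2\operatorname{Var}_\mu Q(\lambda)\le\big(e^{-2\lambda\tau_0}+\operatorname{Var}_\mu Q(\lambda)\big)\mathbb Ez_0^2,$$

with equality if $a=0$. Divide by $\lambda^2$ and sum over an eigenbasis. The case $d=1$, $Y_0=y^*$ shows that the constant cannot be improved. ∎

The general lower bound uses only that $Q(\lambda)/\lambda$ is a sum of $n$ exponentials.

**Proposition 8.** *For every $p\in\mathbb N$,*

$$\mathcal E\ge\sqrt{\frac p{n+p}}\,\exp\Big(-\frac{\pi^2(n+p-1)}{\log K}\Big).$$

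*Proof.* Let $\delta=\log K/(n+p-1)$ and $x_i=\frac12e^{i\delta}$ for $0\le i<n+p$. All sums $x_i+x_j$ lie in $[1,K]$. Consider the matrices

$$M_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}=\operatorname{sech}\frac{(i-j)\delta}2,\qquad\tilde M_{ij}=M_{ij}\,Q(x_i+x_j).$$

With $t_l=l+V_l$ we have

$$\tilde M_{ij}=2\sum_{l<n}u_{t_l}\big(\sqrt{x_i}\,e^{-x_i\tau_{t_l}}\big)\big(\sqrt{x_j}\,e^{-x_j\tau_{t_l}}\big),$$

so $\tilde M$ has rank at most $n$.

The matrix $M$ is Toeplitz, so its eigenvalues lie between the minimum and the maximum of its symbol. By Poisson summation, the symbol is

$$S(\omega)=\sum_{l\in\mathbb Z}\operatorname{sech}\Big(\frac{l\delta}2\Big)e^{\mathrm il\omega}=\frac{2\pi}\delta\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi l)}\delta>0.$$

The last expression gives $|S'|\le(\pi/\delta)S$. Since $S$ is $2\pi$-periodic, $\min S/\max S\ge e^{-\pi^2/\delta}$.

Applying $M-\tilde M$ to $p$ orthonormal vectors in the kernel of $\tilde M$ shows that the Frobenius norm satisfies $\|M-\tilde M\|_F^2\ge p(\min S)^2$. On the other hand, Lemma 7 gives

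$$\mathbb E_\mu\|M-\tilde M\|_F^2\le\mathcal E^2\|M\|_F^2\le\mathcal E^2(n+p)(\max S)^2.$$

Combining these bounds proves the claim. ∎

For flip-flop we use Laguerre's rule of signs (Pólya and Szegő, 1976, Part V, Chapter 1): if a bounded function on $(0,\infty)$ is non-zero almost everywhere and changes sign at most $n$ times, then its Laplace transform has at most $n$ positive zeros.

**Proposition 9.** *For FSS we have $\mathcal E\ge\frac12e^{-\pi a/2}$, where $a=\pi(n+1)/\log K$.*

*Proof.* Under FSS, $\cos(\pi(j+V_j))=\cos(\pi V_0)$ for all $j$. The sign $\varsigma$ of this number has mean zero. Hence

$$\mathbb E_\mu[\varsigma\,(Q(\lambda)-1)]=\int_0^ng_\lambda(t)\operatorname{sgn}\cos(\pi t)\,dt=\int_0^{\tau_0}\lambda e^{-\lambda\tau}\phi(\tau)\,d\tau,$$

where $\phi$ takes the values $\pm1$, does not depend on $\lambda$, and changes sign at most $n$ times. Extend $\phi$ to $(0,\infty)$ without a further sign change. By Lemma 7,

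$$\Big|\int_0^\infty\lambda e^{-\lambda\tau}\phi(\tau)\,d\tau\Big|\le\mathcal E+e^{-\lambda\tau_0}\le2\mathcal E,\qquad\lambda\in[1,K].$$

Let $\phi_0(\tau)=\cos\big(a\log\tau-\arg\Gamma(1+\mathrm ia)\big)$. Then

$$\int_0^\infty\lambda e^{-\lambda\tau}\phi_0(\tau)\,d\tau=|\Gamma(1+\mathrm ia)|\cos(a\log\lambda).$$

The cosine equals $(-1)^j$ at $\lambda=K^{j/(n+1)}$, for $j=0,\dots,n+1$. If $2\mathcal E<|\Gamma(1+\mathrm ia)|$, the Laplace transform of $\phi-\phi_0$ therefore has at least $n+1$ positive zeros. This is impossible, since $\phi-\phi_0$ has the sign of $\phi$ outside a countable set. Finally, $|\Gamma(1+\mathrm ia)|^2=\pi a/\sinh(\pi a)\ge e^{-\pi a}$. ∎

From now on we put $\nu=1$ for SS and RR, and $\nu=2$ for FSS and FRR.

**Proposition 10.** *Let $\mu$ be RR or FRR, and let $K\ge3$. Then $\mathcal E\ge c\,n^{-\nu-1/2}$ for every schedule, and $\mathcal E\le C_K\,n^{-\nu-1/2}$ for some schedule.*

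*Proof.* Split the epochs into consecutive blocks of length $\nu$, the last possibly shorter. The contributions $Q_i(\lambda)$ of the blocks to $Q(\lambda)$ are independent. Hence $\sum_i\operatorname{Var}_\mu Q_i(\lambda)\le\mathcal E^2$ for $\lambda\in[1,K]$.

*Lower bound.* The substitution $x=e^{-\tau_t}$ maps block $i$ onto an interval $J_i\subset(0,1]$ and turns $g_\lambda(t)\,dt$ into $\lambda x^{\lambda-1}dx$. The sign $\varsigma_i$ of $\cos(\pi(j+V_j))$ is the same for all epochs $j$ in the block, and has mean zero. Thus

$$\Big|\int_{J_i}\lambda x^{\lambda-1}\phi_i(x)\,dx\Big|=\big|\mathbb E_\mu[\varsigma_iQ_i(\lambda)]\big|\le\sqrt{\operatorname{Var}_\mu Q_i(\lambda)},$$

where $\phi_i=\pm1$ changes sign at most $\nu$ times.

Choose a monic polynomial $\Pi$ of degree $\nu$, with roots in $J_i$, such that $\Pi\phi_i$ has constant sign. Spare roots are placed at an endpoint. The absolute values of its coefficients sum to at most $4$, and $\int_{J_i}|\Pi|\ge c|J_i|^{\nu+1}$ by scaling. Using $\lambda=1,2,3$, we obtain

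$$|J_i|^{2\nu+2}\le C\sum_{\lambda=1}^3\operatorname{Var}_\mu Q_i(\lambda),\qquad\text{so}\qquad\sum_i|J_i|^{2\nu+2}\le3C\mathcal E^2.$$

We may assume $\mathcal E\le1/2$. Then $\sum_i|J_i|=1-e^{-\tau_0}\ge1/2$, and Jensen's inequality gives $\sum_i|J_i|^{2\nu+2}\ge c\,n^{-2\nu-1}$.

*Upper bound.* We may assume that $\nu$ divides $n$, since we can set $u=0$ in the last epoch. Take $u_t=3/(1+t)$. Then

$$g_\lambda(t)=3\lambda\frac{(1+t)^{3\lambda-1}}{(1+n)^{3\lambda}},\qquad|g_\lambda^{(\nu)}|\le(3K/n)^{\nu+1},\qquad e^{-\lambda\tau_0}\le n^{-3}.$$

The sum of a polynomial of degree less than $\nu$ over the points $j+V_j$ of a block is deterministic. Taylor's theorem therefore gives $\operatorname{Var}_\mu Q_i(\lambda)\le C_Kn^{-2\nu-2}$. Sum over the blocks and apply Lemma 7. ∎

## 5. A schedule that cancels periodic noise

In this section $\mu$ is SS or FSS, and

$$A=\frac{\pi^2n}{\nu(\log K+125)}\ge20.$$

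We set

$$\gamma=\frac{\pi^2}A,\qquad k=\Big\lfloor\frac A{20}\Big\rfloor,\qquad m=\lceil10A\rceil,\qquad\alpha=\frac{e^{-21}k}K,\qquad\psi(r)=\alpha\cosh(\gamma r).$$

Note that $A/40\le k\le A/20$ and $m\ge200k$. During the first phase, $\tau_t$ will follow $\psi$ down to $\alpha$. The last $m$ epochs take it from $\alpha$ to $0$.

### 5.1 The first phase

Define the Poisson kernel $P$ and a function $b:[0,\alpha)\to(0,1)$ by

$$P(q,z)=1+2\sum_{l\ge1}q^l\cos(2\pi lz)>0,\qquad b(\tau)=\exp\Big(-\frac{2A}\pi\arccos\frac\tau\alpha\Big).$$

The next lemma identifies what the second phase has to supply: integration against $P(b(\tau),z)\,d\tau$ on $[0,\alpha]$. This measure does not depend on the curvature $\lambda$.

**Lemma 11.** *For $\lambda>0$, let $G(r)=\lambda\psi'(r)e^{-\lambda\psi(r)}$ and*

$$H(z)=\sum_{j\ge0}G(j+z)+\int_0^\alpha\lambda e^{-\lambda\tau}P(b(\tau),z)\,d\tau,\qquad z\in(0,1).$$

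*Then $\|H-1\|_{L^2(0,1)}\le4Ae^{-A}$.*

*Proof.* The function $\psi$ maps the half-strip $\{\operatorname{Re}r>0,\ 0<\operatorname{Im}r<\pi/(2\gamma)\}$ conformally onto the open first quadrant, and is a homeomorphism between the closures. On $[0,\alpha)$ we have $b=\exp(2\pi\mathrm i\,\psi^{-1})$. This formula extends $b$ to a continuous function on the closed quadrant, analytic in the interior.

If $\tau=\alpha\cosh(x+\mathrm iy)$ with $x>0$ and $0<y<\pi/2$, then $\tan\arg\tau=\tanh x\tan y$. Thus $y\ge\arg\tau$, and

$$|b(\tau)|=e^{-2Ay/\pi}\le e^{-(2A/\pi)\arg\tau}. \tag{6}$$

For $l\ge0$, substituting $\tau=\psi(r)$ gives

$$c_l:=\int_0^1H(z)e^{2\pi\mathrm ilz}dz=\int_0^\infty G(r)e^{2\pi\mathrm ilr}dr+\int_0^\alpha\lambda e^{-\lambda\tau}b(\tau)^l\,d\tau=\int_0^\infty\lambda e^{-\lambda\tau}b(\tau)^l\,d\tau.$$

In particular $c_0=1$. For $l\ge1$, rotate the contour to the ray $\arg\tau=\frac\pi2(1-\frac1A)$. This is allowed because $|b|\le1$ and $e^{-\lambda\tau}$ decays exponentially in the sector.

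On that ray, $|b|\le e^{1-A}$ by (6), and $\operatorname{Re}\tau=|\tau|\sin\frac\pi{2A}\ge|\tau|/A$. Hence $|c_l|\le Ae^{l(1-A)}$. Since $H$ is real, Parseval's identity gives

$$\|H-1\|_{L^2}^2=2\sum_{l\ge1}|c_l|^2\le\frac{2e^2A^2e^{-2A}}{1-e^{2-2A}}\le16A^2e^{-2A}.\qquad∎$$

### 5.2 The second phase

We parametrize $[0,\alpha]$ by $\tau=\alpha\cos^2(\theta/2)$, $\theta\in[0,\pi]$, and write

$$q(\theta)=b\big(\alpha\cos^2(\theta/2)\big),\qquad\rho_v(\theta)=P(q(\theta),v/\nu).$$

Since $\arccos(\cos^2(\theta/2))\ge\theta/2$, we have

$$q(\theta)\le e^{-A\theta/\pi}. \tag{7}$$

Let $\mathcal S_k$ be the span of $\sin\theta,\dots,\sin k\theta$. We show that one time change reproduces all the densities $\rho_v$ exactly on $\mathcal S_k$.

**Lemma 12.** *For each $j=0,\dots,m-1$, let $t_j$ be one of the maps $v\mapsto j+v$ and $v\mapsto j+1-v$. Put $h=\pi/m$. There is an increasing bijection $\Theta:[0,m]\to[0,\pi]$, whose derivative is $\frac34$-Hölder on each $(j,j+1)$ with values in $[h/2,3h/2]$, such that*

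$$\sum_{j<m}\Theta'(t_j(v))\,s\big(\Theta(t_j(v))\big)=\int_0^\pi s(\theta)\rho_v(\theta)\,d\theta,\qquad s\in\mathcal S_k,\ v\in(0,1). \tag{8}$$

*Proof.* **Step 1: reproducing kernels.** Let $\theta_i=h(i+\frac12)$ for $0\le i<m$. Put $a_l=\min(1,2-l/k)$ and

$$D_i(\theta)=\frac2\pi\sum_{l=1}^{2k-1}a_l\sin(l\theta_i)\sin(l\theta).$$

For $1\le l,l'<m$ we have $h\sum_i\sin(l\theta_i)\sin(l'\theta_i)=\frac\pi2\delta_{ll'}$. Hence

$$h\sum_{i<m}s(\theta_i)D_i=s,\qquad s\in\mathcal S_k. \tag{9}$$

We also have

$$|D_i(\theta)|\le\frac4\pi k^2\theta,\qquad\int_0^\pi|D_i'|\le6k. \tag{10}$$

The first bound follows from $|\sin l\theta|\le l\theta$. For the second, write $2\pi D_i(\theta)=\mathcal V(\theta-\theta_i)-\mathcal V(\theta+\theta_i)$, where $\mathcal V(\theta)=1+2\sum_{l=1}^{2k-1}a_l\cos l\theta$ is the de la Vallée Poussin kernel. It equals twice a Fejér kernel minus another, so $\int_{-\pi}^\pi|\mathcal V|\le6\pi$.

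Bernstein's inequality in $L^1$ states that $\int_{-\pi}^\pi|f'|\le r\int_{-\pi}^\pi|f|$ for trigonometric polynomials $f$ of degree at most $r$ (Zygmund, 1959, Chapter X). As $|\mathcal V'|$ is even, we get $\int_0^\pi|D_i'|\le\frac1{2\pi}\int_{-\pi}^\pi|\mathcal V'|\le6k$.

**Step 2: a perturbation of the identity.** For $x\in[0,1]^m$, define

$$F_i(x)=h\sum_{j<m}\int_0^{x_j}\big[D_i(ht_j(\xi))-D_i(\theta_j)\big]\,d\xi.$$

Extend $F$ to $\mathbb R^m$ by projecting each coordinate onto $[0,1]$. The $j$-th integrand is bounded in absolute value by $\int_{hj}^{h(j+1)}|D_i'|$. By (10), $F$ is Lipschitz in the maximum norm with constant $6kh<1/10$.

By the contraction principle, $\Psi=\mathrm{id}+F$ is a bijection of $\mathbb R^m$ whose inverse is $\frac{10}9$-Lipschitz. Moreover $\Psi(0)=0$ and $|\Psi_i(\mathbf 1)-1|\le1/10$, where $\mathbf 1=(1,\dots,1)$. From (9),

$$h\sum_{i<m}s(\theta_i)\Psi_i(x)=h\sum_{j<m}\int_0^{x_j}s(ht_j(\xi))\,d\xi,\qquad s\in\mathcal S_k,\ x\in[0,1]^m. \tag{11}$$

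**Step 3: the path of the nodes.** Let

$$w_i(v)=\int_0^\pi D_i\,(\rho_v-1)\,d\theta=2\sum_{l\ge1}\cos\frac{2\pi lv}\nu\int_0^\pi D_i\,q^l\,d\theta.$$

By (7) and (10),

$$\int_0^\pi|D_i|\,q^l\,d\theta\le\frac{4\pi k^2}{l^2A^2}\le\frac\pi{100\,l^2}.$$

Thus $w_i$ is $\frac34$-Hölder and $|w_i|\le\pi^3/300<0.11$. Since $\nu\in\{1,2\}$, we also have $\int_0^1w_i=0$. Define

$$y(v)=v\,\Psi(\mathbf 1)+\int_0^vw(\xi)\,d\xi,\qquad x(v)=\Psi^{-1}(y(v)).$$

Then $x(0)=0$, $x(1)=\mathbf 1$ and $y_i'\in[3/4,5/4]$. It follows that $x$ is $\frac32$-Lipschitz. The relation $x_i=y_i-F_i(x)$ then shows that every difference quotient of $x_i$ is at least $\frac34-\frac3{20}>\frac12$.

In particular $x(v)\in(0,1)^m$ for $v\in(0,1)$. On this cube $\Psi$ is smooth, and $(\Psi')^{-1}$ is bounded and Lipschitz. Therefore $x'=\Psi'(x)^{-1}y'$ is $\frac34$-Hölder.

**Step 4: the time change.** Define $\Theta$ by $\Theta(t_j(v))=h\,t_j(x_j(v))$. For either form of $t_j$, it maps $[j,j+1]$ increasingly onto $[hj,h(j+1)]$, and $\Theta'(t_j(v))=hx_j'(v)$.

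Insert $x=x(v)$ into (11) and differentiate in $v$. The right side becomes the left side of (8). The left side becomes

$$h\sum_is(\theta_i)\big(\Psi_i(\mathbf 1)+w_i(v)\big)=\int_0^\pi s\,d\theta+\int_0^\pi s\,(\rho_v-1)\,d\theta,$$

by (11) at $x=\mathbf 1$ and by (9). This proves (8). ∎

### 5.3 Joining the phases

**Proposition 13.** *There is a schedule $u$ with $\mathcal E_n(u,\mu,K)\le6Ae^{-A}$. For single shuffle it satisfies $u\le50$.*

*Proof.* Put $n_1=n-m$ and $r_0=n_1/\nu$. We have $\gamma n/\nu=\log K+125$ and $10\pi^2\le\gamma m<99.2$. Hence $\gamma r_0\ge\log K+25.8$, so that $n_1\ge1$ and

$$\psi(r_0)\ge\tfrac12ke^{4.8}\ge A. \tag{12}$$

Let $v=1-V_{n_1-1}$, which is uniform on $[0,1]$. Every $V_j$ equals $v$ or $1-v$. So $j+V_{n_1+j}=t_j(v)$ for deterministic maps $t_j$ as in Lemma 12. With the corresponding $\Theta$, define

$$\tau_t=\begin{cases}\psi\big((n_1-t)/\nu\big),&0\le t\le n_1,\\[2pt] \alpha\cos^2\big(\Theta(t-n_1)/2\big),&n_1\le t\le n,\end{cases}\qquad u_t=-\frac{d\tau_t}{dt}.$$

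The function $\tau$ is continuous and decreasing with $\tau_n=0$, and $u$ is a schedule. In the second phase, $u=\frac\alpha2\Theta'\sin\Theta\le3\alpha/m<1$. In the first phase, for $\nu=1$,

$$u\le\tfrac12\alpha\gamma e^{\gamma n_1}\le\frac{\pi^2}{40}\,e^{104-10\pi^2}<50.$$

Fix $\lambda\in[1,K]$. Let $\mathcal Z=\{v\}$ if $\nu=1$, and $\mathcal Z=\{v/2,\,1-v/2\}$ if $\nu=2$. We compare $Q(\lambda)$ with $\frac1\nu\sum_{z\in\mathcal Z}H(z)$.

*First phase.* The epochs $j<n_1$ contribute

$$\frac1\nu\sum_{z\in\mathcal Z}\ \sum_{j\ge0,\ j+z<r_0}G(j+z)$$

to $Q(\lambda)$. On $[r_0,\infty)$ we have $\psi\ge A\ge\max(20,20\alpha)$ by (12), so

$$G'=\lambda\gamma^2\big(\psi-\lambda(\psi^2-\alpha^2)\big)e^{-\lambda\psi}\le0.$$

Also $G\le\gamma\lambda\psi e^{-\lambda\psi}$. Removing the restriction $j+z<r_0$ therefore changes the contribution by at most

$$G(r_0)+\int_{r_0}^\infty G\le(\gamma A+1)e^{-A}\le Ae^{-A}.$$

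*Second phase.* The remaining epochs contribute the integral of $f(\tau)=\lambda e^{-\lambda\tau}$ against the positive measure

$$\Lambda=\sum_{j=n_1}^{n-1}u_{j+V_j}\,\delta_{\tau_{j+V_j}}$$

on $[0,\alpha]$, whose mass is at most $3\alpha$.

If $p$ is a polynomial of degree less than $k$, then $\frac\alpha2\,p(\alpha\cos^2(\theta/2))\sin\theta$ belongs to $\mathcal S_k$. By (8), $\Lambda$ agrees on all such polynomials with the positive measure

$$P(b(\tau),v/\nu)\,d\tau=\frac1\nu\sum_{z\in\mathcal Z}P(b(\tau),z)\,d\tau.$$

In particular the two measures have the same mass. On $[0,\alpha]$, the function $f$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most $\lambda(\lambda\alpha)^k/k!$. Using $k^k/k!\le e^k$, we see that the two integrals of $f$ differ by at most

$$\frac{6(K\alpha)^{k+1}}{k!}\le6k\,e^{-20(k+1)-1}\le Ae^{-A}.$$

*Conclusion.* We have shown that, almost surely,

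$$\Big|Q(\lambda)-\frac1\nu\sum_{z\in\mathcal Z}H(z)\Big|\le2Ae^{-A}.$$

A uniformly chosen element of $\mathcal Z$ is uniform on $[0,1]$. Jensen's inequality and Lemma 11 now give $\|Q(\lambda)-1\|_{L^2(\mu)}\le6Ae^{-A}$. Lemma 7 finishes the proof. ∎

## 6. Proofs of the main results

**Proof of Theorems 2 and 3.** In Proposition 8, take $p=\lfloor\pi^{-2}\log K\rfloor+1$. Then $n/p\le A_0$ and $\pi^2(n+p-1)/\log K\le A_0+1$, which gives Theorem 2(a). Proposition 13 gives the upper bounds for SS and FSS. Propositions 9 and 10 give the remaining bounds.

For the asymptotic statements, note that $\mathcal E^\mu_n(K)\le\varepsilon$ forces

$$A_0+\tfrac12\log(1+A_0)+1\ge\log(1/\varepsilon),$$

and hence $A_0\ge(1-o(1))\log(1/\varepsilon)$. For FSS, Proposition 9 forces $n+1\ge2\pi^{-2}\log K\,\log\frac1{2\varepsilon}$. Conversely, for small $\varepsilon$ we have $6Ae^{-A}\le\varepsilon$ once $A\ge\log(1/\varepsilon)+2\log\log(1/\varepsilon)$. Since $\log K+125\sim\log K$, the bounds match. ∎

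**Proof of Corollary 4.** Let $A_i=\pi^22^i/(\log K+125)$ and $\varepsilon_i=6A_ie^{-A_i}$. Concatenate the schedules of Proposition 13 with horizons $2^i$, over all $i$ with $A_i\ge20$. Stage $i$ ends at a time $t_i\sim2^{i+1}$.

For single shuffle $X$ is $1$-periodic, so (5) applies to each stage. In the notation used there, Lemma 7 and the triangle inequality give

$$\|z_{t_i}\|_{L^2}\le\varepsilon_i\big(\|z_{t_{i-1}}\|_{L^2}+s\big).$$

As $\varepsilon_i\le1/2$, it follows that $\|z_{t_i}\|_{L^2}=O(\varepsilon_i)$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|z_{t_i}|\le i\varepsilon_i$ for all large $i$. Apply this in each eigendirection. ∎

**Proof of Corollary 5.** Let

$$\Pi_l=\prod_{l<l'<nN}(1-\lambda\eta_{l'}),\qquad W_i=\sum_{j<n}\lambda\,\eta_{jN+i}\,\Pi_{jN+i}.$$

Unrolling (1) and using $\sum_i(z_i-\bar z)=0$, we obtain

$$\chi_{nN}-\bar z=\Pi_{-1}(\chi_0-\bar z)+\sum_i\Big(W_i-\frac1N\Big)(z_i-\bar z).$$

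Since $u\le50$, we have $\lambda\eta_l\le a:=50K/N\le1/2$. Recall that $e^{-x-x^2}\le1-x\le e^{-x}$ on $[0,1/2]$. Hence $0\le\Pi_{-1}\le e^{-\lambda\tau_0}\le\varepsilon$. Moreover, for $t\in[l/N,(l+1)/N]$, both $\Pi_l$ and $e^{-\lambda\tau_t}$ lie between $e^{-(1+a)\lambda\tau_t}$ and $e^{a-\lambda\tau_t}$.

Let $\tilde W_i=\mathbb E_\mu[Q(\lambda)\mathbf 1_{\{i\le NV_0<i+1\}}]$. Then

$$\sum_i|W_i-\tilde W_i|\le\int_0^\infty\lambda\big(e^{a-\lambda\tau}-e^{-(1+a)\lambda\tau}\big)\,d\tau=e^a-\frac1{1+a}\le3a.$$

Finally, $\sum_i|\tilde W_i-1/N|\le\mathbb E_\mu|Q(\lambda)-1|\le\varepsilon$. ∎

**Proof of Proposition 6.** The event $\hat W_1\in[1,2]$ has positive probability and $\hat W_1$ is independent of $X$. It therefore suffices to prove the bound conditionally on $\hat W_1=w$, uniformly in $w\in[1,2]$. Then $Y_\infty\in[1/2,2]$.

Put $Z=Y-Y_\infty$, $\ell=\mathcal R''(Y_\infty)$ and $r(z)=\mathcal R'(Y_\infty+z)-w-\ell z$. We have

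$$dZ_t=-u_t\big(\ell Z_t+r(Z_t)\big)\,dt+u_t\,dX_t,\qquad|\ell z+r(z)|\le2|z|. \tag{13}$$

By Grönwall's inequality, $\mathbb E|Z_t|$ is bounded on $[0,n]$.

The function $r$ is convex, with $r(0)=r'(0)=0$ and $r''\ge c$ on $[-1,1]$. Hence $r(z)\ge c\,\Phi(|z|)$, where $\Phi(z)=z^2/(1+z)$ is convex and increasing on $[0,\infty)$. Since $Z_0\le-1/2$, variation of constants and Jensen's inequality give

$$\mathbb E|Z_n|\ge-\mathbb EZ_n\ge\tfrac12e^{-2\tau_0}+c\int_0^{\tau_0}e^{-2\tau}\Phi(\zeta(\tau))\,d\tau, \tag{14}$$

where $\zeta(\tau_t):=\mathbb E|Z_t|$. This is well defined, because $Z$ is constant on intervals where $\tau$ is constant. If $\tau_0\le1$, we are done.

Otherwise, the points $\tau_1,\dots,\tau_{n-1}$ cut $[0,1]$ into at most $n$ intervals. Let $J$ be one of them, of length $3h>0$, and let $\tau$ lie in the interior of its first third. The intervals $[\tau,\tau+h]$ and $[\tau+h,\tau+2h]$ correspond to two non-overlapping time intervals in a single epoch. One of them, say $I$, has length at most $1/2$. Within an epoch $X$ is a Brownian bridge, so the Cauchy–Schwarz inequality gives

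$$\operatorname{Var}\int_Iu\,dX=\int_Iu^2\,dt-h^2\ge h^2.$$

This integral is Gaussian. Together with (13), we obtain

$$\frac h2\le\mathbb E\Big|\int_Iu\,dX\Big|\le\zeta(\tau)+\zeta(\tau+h)+\zeta(\tau+2h)+2\int_J\zeta.$$

Integrating over the first third of $J$ yields $h^2/2\le(1+2h)\int_J\zeta$. So the mean of $\zeta$ on $J$ is at least $h/12$, and Jensen's inequality gives $\int_J\Phi(\zeta)\ge c|J|^3$. The lengths $|J|$ sum to $1$, hence $\sum_J|J|^3\ge n^{-2}$. Inserting this into (14) completes the proof. ∎
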